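\documentclass[a4paper, conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\mbf}{\mathbf}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Keff}{K_{\mathrm{eff}}}

\title{Jamming limits the capacity gain of frequency hopping: a constant-gap formula for Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sender of power $\Gamma$ hops over $K$ subbands with Gaussian noise. A jammer of power $\Lambda$, which does not observe the sender, can occupy $J$ subbands at a time. The common randomness assisted capacity is determined to within a universal additive constant, for all $K$, $J$, powers and noise variances. Previous bounds differed by $\log K$ and required $J$ to be large. For equal variances the formula is explicit, and at high signal-to-noise ratio it shows that only $K/(1+\min\{J,\Lambda/\Gamma\})$ frequencies are effectively available for carrying information. If $J=K$ and all noise variances are at most a third of the jammer's waterfilling level $c$, then for $\Gamma\geq2c$ hopping gains at most $\log(e\Gamma/2c)$ nats, however large $K$ is. This bound is asymptotically exact as $\Gamma/c$ and $\Lambda/\Gamma$ tend to infinity.
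\end{abstract}

\section{Introduction}

When the receiver listens to all subbands, a frequency hopping (FH) sender can convey information both in the amplitude of its signal and in the choice of the subband. A jammer can attack either part. Noise hides the amplitude, and false tones hide the subband.

Wiese and Papadimitratos \cite{WP} modeled this situation as an arbitrarily varying channel with $K$ subbands, of which the jammer may use $J$ at a time. They showed that the capacity without common randomness vanishes unless the sender power $\Gamma$ exceeds the jammer power $\Lambda$, and that it then equals the common randomness assisted capacity $C_r$. For Gaussian noise they proved
\begin{equation}\label{eq:WP}
0\leq C_r-\tfrac12\log(1+\Gamma/c)\leq\log K,
\end{equation}
where $c$ is the level reached by waterfilling $\Lambda$ over the noise variances. The upper bound needs $J$ to be at least the number of subbands whose variance is below $c$. In that case we call the middle term the \emph{hopping gain}.

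We ask how many of the $K$ frequencies can really be used to carry information when a jammer is present. The bounds \eqref{eq:WP} allow any answer between $1$ and $K$.

To answer this, we determine $C_r$ for Gaussian noise up to a constant which depends on none of the parameters. For equal noise variances, the jammer turns out to have two effects. It raises the noise level on a fraction $J/K$ of the subbands, and it reduces the number of frequencies from $K$ to
\begin{equation}\label{eq:Keff}
\Keff=\frac{K}{1+\min\{J,\Lambda/\Gamma\}}.
\end{equation}
If $J=K$ and the jammer's power per subband is at least the noise variance, the hopping gain is therefore $\log\min\{K,1+\Gamma/c\}$ up to a constant. Beyond about $\Gamma/c$ subbands, further subbands add only a bounded amount as long as $c$ stays fixed.

When $J=K$ and all noise variances are at most $c/3$, we also find the constant term in two limits. In particular, if $\Gamma/c$ and $\Lambda/\Gamma$ both tend to infinity, then
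\begin{equation}\label{eq:three}
C_r=\tfrac32\log(\Gamma/c)+\log(e/2)+o(1).
\end{equation}
To first order, this is three times the lower bound on $C_r$ from \cite{WP}. Neither of the two asymptotically optimal inputs that we exhibit is Gaussian.

False tones are a classical attack on frequency shift keying, see \cite{Levitt}, and message-driven FH under jamming which imitates the signal constellation is analyzed in \cite{ZL}. Mutual information games between an $M$-ary sender and a jammer are treated in \cite{HST}. For binary inputs, the worst noise is known not to be Gaussian \cite{SV}. Without a jammer, sparse inputs have been studied in the high signal-to-noise limit at fixed dimension \cite{RF} and under duty cycle constraints \cite{ZLG}. We know of no earlier capacity approximation for the channel of \cite{WP} whose error is uniform in $K$. Our converse uses the duality method, see \cite{LM}, together with maximum entropy sampling \cite{CDL}.

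\textit{Notation:} Logarithms are natural. A random variable $\xi$ has distribution $P_\xi$, density $f_\xi$ and differential entropy $h(\xi)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_s$ is the centered normal density of variance $s$. The letter $A$ denotes universal positive constants which may change from line to line. $O(1)$ denotes a term bounded in absolute value by such a constant.

\textit{Organization of the paper:} The model and the results are stated in Section II. Section III collects tools, Sections IV--VII give the proofs, and Section VIII discusses what remains open.

\section{System model and main results}

We use the FH channel of \cite{WP} with Gaussian noise. Let $1\leq J\leq K$, and let $\mbf e_1,\ldots,\mbf e_K$ be the unit vectors of $\mathbb R^K$. In every time slot the receiver observes
\[
\mbf y=x\mbf e_k+\mbf s+\mbf N.
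\]
The sender chooses $x\in\mathbb R$ and the subband $k$. The jammer chooses a vector $\mbf s$ with at most $J$ nonzero components. The noise components $N_k$ are centered Gaussian with variances $\sigma_k^2>0$, independent across subbands and time.

Over a block of length $n$, the sender's energy is at most $n\Gamma$ and the jammer's at most $n\Lambda$, where $\Gamma>0$ and $\Lambda\geq0$. Sender and receiver select their code using a secret key. The jammer knows neither the key nor the message. The capacity $C_r=C_r(\Gamma,\Lambda)$ is the supremum of the rates at which the average error probability can be made to vanish uniformly over all jamming sequences.

By \cite[Theorem 4]{Cs}, as applied in \cite[Section III]{WP},
\begin{equation}\label{eq:game}
C_r=\sup_{(X,\kappa)}\inf_{\mbf S}I(X,\kappa;\mbf Y)=\inf_{\mbf S}\sup_{(X,\kappa)}I(X,\kappa;\mbf Y).
\end{equation}
Here $\mbf Y=X\mbf e_\kappa+\mbf S+\mbf N$, the three summands are independent, $\E X^2\leq\Gamma$, $\E\lVert\mbf S\rVert^2\leq\Lambda$, and $\mbf S$ has at most $J$ nonzero components almost surely.

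Our formula is built from one function $g$ which describes a single subband of unit noise variance. Suppose that the sender visits this subband with probability $p\in(0,1]$ and has power $\gamma>0$ during its visits. Suppose that the jammer is active there with probability $q\in[0,1]$ and spends average power $\lambda\geq0$. Set
\begin{align*}
\varepsilon&=p+\min\{q,\lambda/\gamma\},&\ell&=\log(e+1/\varepsilon),\\
b&=\sqrt{2\ell}+\sqrt{\log\ell},&T&=(\sqrt\gamma-b)^+,
\end{align*}
and $v=1+\lambda/q$, with $v=1$ if $q=0$. With $N$ standard normal, define
\begin{align}
u_\ell(a)&=\E\min\{a^2/2+aN,\ \ell\},\notag\\
g(p,\gamma,q,\lambda)&=u_\ell(\sqrt\gamma)+(1-q)\log(1+T)\notag\\
&\qquad+q\log(1+T/\sqrt v).\label{eq:g}
\end{align}
For $\gamma=0$ we put $g=0$.

Roughly, $\varepsilon$ is the probability that the subband contains a true or a false tone. The first term of \eqref{eq:g} is the information gained by detecting the tone. The amplitude range $T$ is what remains once detection is reliable, and the other two terms are the information it carries.

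\begin{theorem}
For all $K$, $J$, $\Gamma$, $\Lambda$ and $\sigma_1^2,\ldots,\sigma_K^2$,
\begin{equation}\label{eq:main}
C_r=\sup\inf\sum_{k:p_k>0}p_k\,g\Bigl(p_k,\frac{\Gamma_k}{\sigma_k^2},q_k,\frac{\Lambda_k}{\sigma_k^2}\Bigr)+O(1).
\end{equation}
The supremum is over probability vectors $(p_k)$ and $\Gamma_k\geq0$ with $\sum p_k\Gamma_k\leq\Gamma$. The infimum is over $q_k\in[0,1]$ and $\Lambda_k\geq0$ with $\sum q_k\leq J$ and $\sum\Lambda_k\leq\Lambda$. If all noise variances equal $\sigma^2$, then
\begin{equation}\label{eq:equal}
C_r=g\Bigl(\frac1K,\frac\Gamma{\sigma^2},\frac JK,\frac\Lambda{K\sigma^2}\Bigr)+O(1).
\end{equation}
\end{theorem}

In \eqref{eq:equal}, the quantity $1/\varepsilon$ equals $\Keff$ from \eqref{eq:Keff}.

\begin{cor}
Let all noise variances equal $\sigma^2$.
\begin{enumerate}
\item If $\Gamma\geq3\sigma^2\log(e+\Keff)$, then
\begin{align*}
C_r={}&\log\Keff+\frac{K-J}{2K}\log\Bigl(1+\frac\Gamma{\sigma^2}\Bigr)\\
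&+\frac J{2K}\log\Bigl(1+\frac\Gamma{\sigma^2+\Lambda/J}\Bigr)+O(1).
\end{align*}
\item If $J=K$ and $\Lambda\geq K\sigma^2$, then for every $\Gamma$, with $c=\sigma^2+\Lambda/K$,
\[
C_r=\tfrac12\log\Bigl(1+\frac\Gamma c\Bigr)+\log\min\Bigl\{K,1+\frac\Gamma c\Bigr\}+O(1).
\]
\end{enumerate}
\end{cor}

For $J=K$ more can be said. The next theorem allows unequal variances, provided they lie well below the waterfilling level.

\begin{theorem}
Let $J=K$ and $c=(\Lambda+\sum_k\sigma_k^2)/K$. Assume that $\sigma_k^2\leq c/3$ for all $k$.
\begin{enumerate}
\item If $\Gamma\geq2c$, then
\begin{equation}\label{eq:sharp}
C_r\leq\tfrac12\log\Bigl(1+\frac\Gamma c\Bigr)+\log\min\Bigl\{K,\frac{e\Gamma}{2c}\Bigr\}.
\end{equation}
\item The difference between the two sides of \eqref{eq:sharp} tends to zero along every sequence of such channels for which $\Gamma/c\to\infty$ and either $\Lambda/\Gamma\to0$ or $\Lambda/\Gamma\to\infty$.
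\end{enumerate}
\end{theorem}

Finally, the wideband limit can be identified exactly at every fixed sender power.

\begin{theorem}
Let $J=K$, let all noise variances equal $\sigma^2$, and let $\Lambda=K\lambda$. Keep $\Gamma$, $\lambda$ and $\sigma^2$ fixed. Then
\begin{equation}\label{eq:wide}
\lim_{K\to\infty}C_r=\inf_{\E S^2\leq\lambda}\ \sup_{\E X^2\leq\Gamma}\E\,D(P_{X+Z\vert X}\Vert P_Z),
\end{equation}
where $Z=S+N_1$ and $X,S,N_1$ are independent real random variables. The right-hand side bounds $C_r$ from above for every $K$.
\end{theorem}

\begin{rem}
\begin{enumerate}
\item By \cite[Theorem 1]{WP}, Theorem 1 also gives the capacity without common randomness whenever $\Gamma>\Lambda$. In that case $\Keff>K/2$. Thus, for equal variances, a jammer which is too weak to prevent keyless communication cannot even halve the effective number of frequencies.
\item Gaussian waterfilling, the jamming strategy behind the upper bound in \eqref{eq:WP}, can be very poor. Let the variances be equal and $J=K$. Against that strategy the sender faces an unjammed channel of variance $c$. By \eqref{eq:equal} with $\Lambda=0$ and Lemma~\ref{lem:u} below, its capacity is $\Gamma/(2c)+O(1)$ once $\log K\geq2\Gamma/c$. If $\Lambda\geq K\sigma^2$, the best jammer allows only $\frac32\log(1+\Gamma/c)+O(1)$.
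\item In the limit \eqref{eq:three}, an asymptotically optimal jammer fills all subbands with Gaussian noise up to the level $c/3$. It spends its remaining power on rare Gaussian impulses of variance $\Gamma/3$. The sender hops uniformly and uses the two-sided Maxwell density $(3x^2/\Gamma)\phi_{\Gamma/3}(x)$.
\end{enumerate}
\end{rem}

\section{Preliminaries}

For a probability measure $P$ and a finite measure $\mu$, let $D(P\Vert\mu)=\E_P\log(dP/d\mu)$. For $L\geq0$ we use the Donsker--Varadhan inequality and its linearization,
\begin{align}
D(P\Vert\mu)&\geq\E_P\log L-\log\textstyle\int L\,d\mu\label{eq:DV}\\
&\geq\E_P\log L+1-\textstyle\int L\,d\mu.\label{eq:lin}
\end{align}

Below, $X$ and $Z$ are independent with finite second moments. The variable $Z$ is always a jammer input plus Gaussian noise, or a finite mixture of such variables. Hence $f_Z$ is bounded and $h(Z)$ is finite. For $p\in(0,1]$ and a probability density $\rho$, put
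\[
F_\rho(X,Z,p)=-h(Z)-\E\log\bigl[(f_Z+p\rho)(X+Z)\bigr].
\]
For $\rho=f_{X+Z}$ we omit the index. With $Y=X+Z$ and $\mu=P_Z+pP_Y$,
\begin{equation}\label{eq:F}
F(X,Z,p)=\E\,D(P_{Y\vert X}\Vert\mu)=I(X;Y)+D(P_Y\Vert\mu).
\end{equation}
By the first expression, $F$ is convex in $P_Z$. Both $F$ and $F_\rho$ are invariant under a common rescaling of $X$, $Z$ and $\rho$.

Given inputs $(X,\kappa)$ and $\mbf S$, we write $p_k=\PP[\kappa=k]$ and $Z_k=S_k+N_k$. We let $X_k$ have the distribution of $X$ given $\kappa=k$. Terms with $p_k=0$ are omitted from all sums.

From now on $u=u_\ell$ and $\tau=\sqrt{2\ell}$. The definitions imply
\begin{equation}\label{eq:eps}
\ell\geq1,\qquad1\leq\varepsilon e^\ell\leq7,\qquad\tau\leq b\leq2\tau.
\end{equation}
In particular, $\varepsilon\ell$ and $\sqrt\varepsilon\,\ell$ are bounded.

\begin{lem}\label{lem:u}
The function $u$ is nondecreasing on $[0,\infty)$, with $0\leq u(a)\leq\min\{\ell,a^2/2\}$. Moreover, $u(a)\geq\ell-A$ for $a\geq b$, and $u(a)\geq a^2/2-A$ for $a\leq\tau/2$. The derivative $\nu(a)=du/d(a^2)$ is nonnegative and decreasing. There is a universal $\alpha>0$ with
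\begin{equation}\label{eq:curv}
-a\nu'(a)\geq\alpha\quad\text{for }\tau-1\leq a\leq\max\{b,\tau+1\}.
\end{equation}
\end{lem}

\begin{proof}
For $a>0$ let $z=\ell/a-a/2=(\tau^2-a^2)/(2a)$. Then
\begin{equation}\label{eq:uforms}
u(a)=\ell-a\,\E(z-N)^+=a^2/2-a\,\E(N-z)^+.
\end{equation}
Differentiation gives $2\nu(a)=\Phi(z)-\phi(z)/a$ and
\[
-\nu'(a)=\frac{\phi(z)}2\Bigl(\frac{\ell^2}{a^4}+\frac{\ell-1}{a^2}+\frac14\Bigr)\geq\frac{\phi(z)}8.
\]
So $\nu$ decreases to its limit $0$, and $u$ increases from $u(0)=0$.

If $\lvert a-\tau\rvert\leq1$, then $a\geq\sqrt2-1$ and $\lvert z\rvert\leq3$. If $\tau\leq a\leq b$, then $\lvert z\rvert\leq a-\tau\leq\sqrt{\log\ell}$, and so $a\phi(z)\geq1/\sqrt\pi$. This proves \eqref{eq:curv}.

Recall that $\E(N-t)^+\leq\phi(t)$ for $t\geq0$. At $a=b$ we have $z\leq0$ and $z^2\geq\log\ell-(\log\ell)^{3/2}/b\geq\log\ell-A$. Hence $\ell-u(b)\leq b\phi(z)\leq A$ by \eqref{eq:uforms}. For $a\leq\tau/2$ we have $z\geq3a/2$, and hence $a^2/2-u(a)\leq a\phi(3a/2)\leq A$.
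\end{proof}

\section{Proof of direct part of Theorem 1}

We first bound the mutual information by a sum over the subbands. No independence between the components of $\mbf S$ is needed.

\begin{lem}\label{lem:declow}
All inputs $(X,\kappa)$ and $\mbf S$ satisfy
\[
I(X,\kappa;\mbf Y)\geq\sum_kp_kF(X_k,Z_k,p_k).
\]
If $\kappa$ is uniform and independent of $X$, then
\begin{equation}\label{eq:mix}
I(X,\kappa;\mbf Y)\geq F(X,\bar Z,1/K),\quad P_{\bar Z}=\frac1K\sum_kP_{Z_k}.
\end{equation}
\end{lem}

\begin{proof}
The density of $Y_k$ is at most $\mu_k=f_{Z_k}+p_kf_{X_k+Z_k}$. Let $L(x,k,\mbf y)=f_{Z_k}(y_k-x)/\mu_k(y_k)$. Under the joint distribution of $(X,\kappa,\mbf Y)$, the mean of $\log L$ is $\sum p_kF(X_k,Z_k,p_k)$. Under $P_{(X,\kappa)}\times P_{\mbf Y}$, the mean of $L$ is
\[
\sum_kp_k\E\frac{f_{X_k+Z_k}(Y_k)}{\mu_k(Y_k)}\leq\sum_kp_k\int f_{X_k+Z_k}=1.
\]
Now apply \eqref{eq:DV}. The second claim follows from the convexity of $F$.
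\end{proof}

Call a real random variable $S$ a \emph{$(q,\lambda)$-jammer} if $\PP[S\neq0]\leq q$ and $\E S^2\leq\lambda$. In the scalar lemmas, $N$ is standard normal and independent of everything else, and $g=g(p,\gamma,q,\lambda)$.

\begin{lem}\label{lem:low}
For all $p,\gamma,q,\lambda$ there is an $X$ with $\E X^2\leq\gamma$ such that $F(X,S+N,p)\geq g-A$ for every $(q,\lambda)$-jammer $S$.
\end{lem}

\begin{proof}
For $\gamma=0$ we have $F=-\log(1+p)$, so let $\gamma>0$. Put $a=\sqrt\gamma$ if $\sqrt\gamma\leq b$, and $a=\max\{b,\sqrt\gamma/2\}$ otherwise. Let $X$ be uniform on $[a,\sqrt\gamma]$, possibly a single point. Then
\begin{equation}\label{eq:a}
\gamma\leq4a^2,\quad\sqrt\gamma-a\geq T/2,\quad u(a)\geq u(\sqrt\gamma)-A.
\end{equation}
With $Z=S+N$ and $Y=X+Z$, we bound the two terms on the right of \eqref{eq:F}.

\emph{The amplitude term.} Using extra randomness, choose a binary $B$, independent of $(X,N)$, with $\PP[B=1]=q$ and $S=0$ on $\{B=0\}$. The conditional second moment of $Z$ is $1$ given $B=0$ and at most $v$ given $B=1$. Independent additive noise of second moment at most $v'\geq1$ leaves a mutual information of at least
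\[
\Bigl(\log\frac{\sqrt\gamma-a}{\sqrt{2\pi ev'}}\Bigr)^+\geq\log(1+T/\sqrt{v'})-A,
\]
because the output entropy is at least $h(X)$. Since $I(X;Y)\geq I(X;Y\vert B)-\log2$, we get
\[
I(X;Y)\geq(1-q)\log(1+T)+q\log(1+T/\sqrt v)-A.
\]

\emph{The detection term.} It remains to show $D(P_Y\Vert\mu)\geq u(a)-A$. Apply \eqref{eq:DV} to $L=e^t$, where
\[
t(y)=\min\{\ell,(ay-a^2/2)^+\}.
\]
The function $t$ is nondecreasing and $X\geq a$. Also, $p\,\E e^{t(Y)}\leq\varepsilon e^\ell\leq7$. So it suffices to prove
\begin{equation}\label{eq:two}
\E e^{t(S+N)}\leq A,\qquad\E t(a+S+N)\geq u(a)-A.
\end{equation}
Note that $\E e^{t(s+N)}\leq1+e^{as}$ for every $s$, and $\E t(a+N)\geq u(a)$.

If $q\leq\lambda/\gamma$, then $\PP[S\neq0]\leq\varepsilon$. Both claims then follow from $0\leq t\leq\ell$ and \eqref{eq:eps}.

Otherwise $\E S^2\leq\varepsilon\gamma\leq4\varepsilon a^2$, and therefore
\[
\PP[\lvert S\rvert>a/8]\leq256\varepsilon,\qquad\PP[\lvert S\rvert>1/a]\leq4\varepsilon a^4.
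\]
The event $\lvert S\rvert\leq1/a$ contributes at most $1+e$ to $\E e^{t(S+N)}$, and the event $\lvert S\rvert>a/8$ at most $256\varepsilon e^\ell$. For $\lvert s\rvert\leq a/8$, bounding the minimum in $t$ by the average gives
\[
\E e^{t(s+N)}\leq1+e^{\ell/2}e^{as/2-a^2/8}\leq1+e^\ell e^{-a^2/16}.
\]
So the remaining event contributes at most $1+4\varepsilon e^\ell a^4e^{-a^2/16}\leq A$. This is the first claim in \eqref{eq:two}.

For the second claim, suppose first that $a^2\leq8\ell$. As $t$ is $a$-Lipschitz, $S$ changes the mean of $t$ by at most $a\E\lvert S\rvert\leq16\ell\sqrt\varepsilon\leq A$. If $a^2>8\ell$ and $\lvert s\rvert\leq a/8$, then
\[
a(a+s+N)-a^2/2\geq\ell+a^2/4+aN,
\]
whence $\E t(a+s+N)\geq\ell-a\phi(a/4)\geq\ell-A$. It follows that $\E t(a+S+N)\geq\ell-256\varepsilon\ell-A\geq u(a)-A$.
\end{proof}

Now fix a jammer input $\mbf S$ and set $q_k=\PP[S_k\neq0]$ and $\Lambda_k=\E S_k^2$. These numbers are admissible in \eqref{eq:main}. For any admissible $(p_k,\Gamma_k)$, choose $X_k/\sigma_k$ by Lemma~\ref{lem:low}. By Lemma~\ref{lem:declow}, $I(X,\kappa;\mbf Y)$ is at least the sum in \eqref{eq:main} minus $A$. The second expression in \eqref{eq:game} now gives the lower bound in \eqref{eq:main}.

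For equal variances, $\bar Z/\sigma$ in \eqref{eq:mix} is standard noise plus a $(J/K,\Lambda/(K\sigma^2))$-jammer. So \eqref{eq:mix} and Lemma~\ref{lem:low} give the lower bound in \eqref{eq:equal}.

\section{Proof of converse for Theorem 1}

Jamming the subbands independently would violate the limit $J$. Lowering the activity probabilities to make violations rare would cost an unbounded amount at high signal-to-noise ratio. The next lemma keeps the marginals exactly and loses only a constant.

\begin{lem}\label{lem:decup}
Let $S_1,\ldots,S_K$ have finite second moments and $\sum_k\PP[S_k\neq0]\leq J$. Then they can be coupled into a vector $\mbf S$ with at most $J$ nonzero components such that, for all $(X,\kappa)$ and all densities $\rho_1,\ldots,\rho_K$,
\[
I(X,\kappa;\mbf Y)\leq\sum_kp_kF_{\rho_k}(X_k,Z_k,p_k)+\log10.
\]
\end{lem}

\begin{proof}
Choose $q_k\in[\PP[S_k\neq0],1]$ with $\sum q_k=J$. Write $S_k=B_kV_k$, where $B_k$ is binary with mean $q_k$ and independent of $V_k$. We take the $V_k$ independent of each other and of the vector $(B_k)$, whose distribution we now define.

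Let $\mc K_0=\{k:0<q_k<1\}$ and $j=\sum_{k\in\mc K_0}q_k$. Outside $\mc K_0$, the $B_k$ are deterministic. Assume for the moment that $\mc K_0\neq\emptyset$, so that $j$ is an integer with $1\leq j<\lvert\mc K_0\rvert$. For weights $\omega_k>0$, let $\pi_n$ be the distribution on the $n$-element subsets $\mc I$ of $\mc K_0$ with $\pi_n(\mc I)\propto\prod_{k\in\mc I}\omega_k$. By \cite{CDL}, the weights can be chosen such that $\pi_j[k\in\mc I]=q_k$ for all $k\in\mc K_0$. We draw $\{k\in\mc K_0:B_k=1\}$ from $\pi_j$. Then exactly $J$ of the $B_k$ equal $1$.

Fix $k\in\mc K_0$, and let $\xi_n$ be the $n$-th elementary symmetric polynomial in the weights other than $\omega_k$. Then
\[
\pi_n[k\in\mc I]=\frac{\omega_k\xi_{n-1}}{\omega_k\xi_{n-1}+\xi_n}.
\]
By Newton's inequalities $(\xi_n)$ is log-concave, so this probability is nondecreasing in $n$. Moreover, the distribution of $\mc I\setminus\{k\}$ under $\pi_{n+1}$ given $k\in\mc I$ equals that under $\pi_n$ given $k\notin\mc I$.

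Let $P^{(n)}$ be the distribution which $(Z_1,\ldots,Z_K)$ has when $\pi_n$ replaces $\pi_j$. For $i\in\{0,1\}$, let $M_{k,i}$ be the distribution of $(Z_l)_{l\neq k}$ given $B_k=i$, under $\pi_j$. The two facts just noted give
\begin{align*}
P^{(j+1)}&\geq q_k\,M_{k,0}\times P_{V_k+N_k},\\
P^{(j)}&\geq(1-q_k)\,M_{k,0}\times P_{N_k},\\
P^{(j)}&\geq q_k\,M_{k,1}\times P_{V_k+N_k},\\
P^{(j-1)}&\geq(1-q_k)\,M_{k,1}\times P_{N_k},
\end{align*}
where the last factor always refers to coordinate $k$. Hence
\begin{equation}\label{eq:dom}
P^{(j-1)}+P^{(j)}+P^{(j+1)}\geq M_{k,i}\times P_{Z_k}\quad(i=0,1).
\end{equation}
For $k\notin\mc K_0$, let both $M_{k,i}$ be the distribution of $(Z_l)_{l\neq k}$. Then \eqref{eq:dom} holds by independence. If $\mc K_0$ is empty, let all three measures on its left be the distribution of $(Z_1,\ldots,Z_K)$.

Define the probability measure
\[
Q=\frac15\biggl[\sum_{n=j-1}^{j+1}P^{(n)}+\sum_kp_k(M_{k,0}+M_{k,1})\times\rho_k\biggr].
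\]
It satisfies $5Q\geq M_{k,i}\times(f_{Z_k}+p_k\rho_k)$ for all $k$ and $i$. Given $B_k$, the variable $Z_k$ is independent of the other coordinates. Conditioning on $B_k$ and using the convexity of divergence, we obtain
\begin{multline*}
D(P_{\mbf Y\vert X=x,\kappa=k}\Vert Q)\leq\log5-h(Z_k\vert B_k)\\
-\E\log\bigl[(f_{Z_k}+p_k\rho_k)(x+Z_k)\bigr].
\end{multline*}
The average of the left-hand side over $(X,\kappa)$ is at least $I(X,\kappa;\mbf Y)$. Since $h(Z_k\vert B_k)\geq h(Z_k)-\log2$, the lemma follows.
\end{proof}

Next we show that a sender which spreads its amplitude beyond the range $T$ pays for this in detection information. Let
\[
m=\max\{\tau,\min\{\sqrt\gamma,b\}\}.
\]

\begin{lem}\label{lem:spread}
There is a universal $A_0\geq1$ with the following property. For $\E X^2\leq\gamma$, let $Y=X+N$ and
\[
d=\E\bigl[\,\bigl\lvert\lvert Y\rvert-m\bigr\rvert\,\mbf 1\{\lvert Y\rvert>\tau\}\bigr].
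\]
Then there is a $\delta\geq0$ such that
\[
\E u(\lvert X\rvert)\leq u(\sqrt\gamma)+A-\delta,\qquad d\leq T+A_0(1+\delta).
\]
\end{lem}

\begin{proof}
Let $a_*=\min\{\sqrt\gamma,b\}$. Integration by parts gives
\begin{align*}
\Delta(a)&:=u(a_*)+\nu(a_*)(a^2-a_*^2)-u(a)\\
&=\int_{a_*}^a(-\nu'(s))(a^2-s^2)\,ds\geq0.
\end{align*}
We use $\lvert a^2-s^2\rvert\geq s\lvert a-s\rvert$ together with \eqref{eq:curv}. If $\sqrt\gamma\leq b$, then $\nu\geq0$ implies
\begin{equation}\label{eq:tangent}
\E u(\lvert X\rvert)\leq u(\sqrt\gamma)-\E\Delta(\lvert X\rvert).
\end{equation}

Suppose that $\sqrt\gamma<\tau$, so that $m=\tau$. Take $\delta=\E\Delta(\lvert X\rvert)$. Integrating over $[\tau,\tau+1]$ shows $\Delta(a)\geq\alpha(a-\tau-1)^+$. Hence $d\leq1+\E(\lvert X\rvert-\tau)^+\leq2+\delta/\alpha$, and \eqref{eq:tangent} completes this case.

Suppose that $\sqrt\gamma\geq\tau$, so that $m=a_*$. Take $\delta=\E[\Delta(\lvert X\rvert)\mbf 1\{\lvert X\rvert\leq m\}]$. Integrating over $[m-1,m]$ shows $\Delta(a)\geq\alpha(m-1-a)^+$. Since $\E\lvert X\rvert-m\leq T$,
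\[
d\leq1+\E\lvert X\rvert-m+2\E(m-\lvert X\rvert)^+\leq T+3+2\delta/\alpha.
\]
For $\sqrt\gamma\leq b$ we conclude with \eqref{eq:tangent}. For $\sqrt\gamma>b$, use $u(a)\leq\ell-\Delta(a)$ for $a\leq b$ and $u(a)\leq\ell$ otherwise. This gives $\E u(\lvert X\rvert)\leq\ell-\delta\leq u(\sqrt\gamma)+A-\delta$.
\end{proof}

\begin{lem}\label{lem:up}
For all $p,\gamma,q,\lambda$ there are a $(q,\lambda)$-jammer $S$ and a density $\rho$ such that $F_\rho(X,S+N,p)\leq g+A$ whenever $\E X^2\leq\gamma$.
\end{lem}

\begin{proof}
\emph{Weak signals: $\gamma=0$ or $\sqrt\gamma\leq\tau/2$.} Take $S=0$ and any $\rho$. Then $F_\rho\leq\E X^2/2\leq g+A$ by Lemma~\ref{lem:u}.

In the two remaining cases, $\sqrt\gamma>\tau/2\geq1/\sqrt2$. Put $w=\min\{v-1,\gamma\}$. We have
\[
\frac{1+T}{1+T/\sqrt v}\leq\min\{\sqrt v,1+\sqrt\gamma\}\leq\sqrt{2(1+w)},
\]
and thus
\begin{equation}\label{eq:glow}
g\geq u(\sqrt\gamma)+\log(1+T)-\tfrac q2\log(1+w)-A.
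\end{equation}

We now define the false tones. Let $\theta=A_0(1+T)$. Let $V$ be the sum of a uniform element of $\{-m,m\}$ and an independent variable of density $e^{-\lvert x\rvert/\theta}/(2\theta)$. Let $\rho$ be the density of $V+N$. Jensen's inequality gives
\begin{equation}\label{eq:rho}
-\log\rho(y)\leq\log\theta+\bigl\lvert\lvert y\rvert-m\bigr\rvert/\theta+A.
\end{equation}
As $m\leq4\sqrt\gamma$ and $\theta\leq3A_0\sqrt\gamma$, there is a universal $A_1\geq2$ with $\E V^2\leq A_1\gamma/2$. Put $r=\min\{q,\lambda/\gamma\}/A_1$. Then
\begin{equation}\label{eq:r}
r\leq q/2,\quad r\E V^2\leq\lambda/2,\quad-\log(p+r)\leq\ell+A.
\end{equation}

\emph{Intermediate signals: $\tau/2<\sqrt\gamma\leq2b$.} Here $\gamma\leq32\ell$. Let $S=V$ with probability $r$ and $S=0$ otherwise. For $Z=S+N$ we have $h(Z)\geq h(N)>0$ and $f_Z+p\rho=(1-r)\phi+(p+r)\rho$. Use the first summand for $\lvert y\rvert\leq\tau$ and the second for $\lvert y\rvert>\tau$. This gives $-\log(f_Z+p\rho)\leq\psi+A$, with the nonnegative function
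\[
\psi(y)=\min\{y^2/2,\ell\}+\log\theta+\mbf 1\{\lvert y\rvert>\tau\}\bigl\lvert\lvert y\rvert-m\bigr\rvert/\theta.
\]
Therefore
\[
F_\rho\leq\E\psi(X+N)+r\,\E\psi(X+V+N)+A.
\]
The second term is at most $A\varepsilon\ell\leq A$. For the first term, note that
\[
\min\{(X+N)^2/2,\ell\}\leq\min\{X^2/2+XN,\ell\}+N^2/2.
\]
By Lemma~\ref{lem:spread} we have $d/\theta\leq1+\delta$, and so
\begin{align*}
\E\psi(X+N)&\leq\E u(\lvert X\rvert)+\tfrac12+\log\theta+d/\theta\\
&\leq u(\sqrt\gamma)+\log(1+T)+A.
\end{align*}
Finally, $q\log(1+w)\leq qw=\min\{\lambda,q\gamma\}\leq32\varepsilon\ell\leq A$. Thus \eqref{eq:glow} yields $F_\rho\leq g+A$.

\emph{Strong signals: $\sqrt\gamma>2b$.} Here $\theta\geq T\geq\sqrt\gamma/2$. Let $S$ equal $V$ with probability $r$, a centered Gaussian of variance $w/2$ with probability $q-r$, and $0$ with probability $1-q$. By \eqref{eq:r} and $qw\leq\lambda$, this is a $(q,\lambda)$-jammer. It also satisfies $\E S^2\leq\gamma$.

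We have $h(V+N)\geq\log(2e\theta)\geq\frac12\log(1+w)-A$. Conditioning on the three alternatives therefore gives
\[
h(Z)\geq\tfrac q2\log(1+w)-A.
\]
Moreover, $f_Z+p\rho\geq(p+r)\rho$ and $\E\lvert X+Z\rvert+m\leq A\theta$. By \eqref{eq:rho} and \eqref{eq:r},
\[
F_\rho\leq\ell+\log(1+T)-\tfrac q2\log(1+w)+A.
\]
As $u(\sqrt\gamma)\geq\ell-A$, the claim follows from \eqref{eq:glow}.
\end{proof}

Now fix a sender input $(X,\kappa)$ and set $\Gamma_k=\E X_k^2$. For any admissible $(q_k,\Lambda_k)$, choose $S_k/\sigma_k$ and the correspondingly rescaled $\rho_k$ by Lemma~\ref{lem:up}, with $S_k=0$ if $p_k=0$. Couple the $S_k$ by Lemma~\ref{lem:decup}. The resulting mutual information is at most the sum in \eqref{eq:main} plus $A$. The first expression in \eqref{eq:game} gives the upper bound in \eqref{eq:main}.

For equal variances, $\inf_{\mbf S}I(X,\kappa;\mbf Y)$ is concave in $P_{(X,\kappa)}$ and invariant under permutations of the subbands. So we may assume that $\kappa$ is uniform and independent of $X$. The choice $q_k=J/K$, $\Lambda_k=\Lambda/K$ then gives the upper bound in \eqref{eq:equal}. This completes the proof of Theorem 1.

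\section{Proof of the corollary to Theorem 1}

In \eqref{eq:equal} we have $\gamma=\Gamma/\sigma^2$, $v=1+\Lambda/(J\sigma^2)$ and $\ell=\log(e+\Keff)$. As $\Keff\geq1/2$, also $\ell=\log\Keff+O(1)$.

For the first claim, let $\gamma\geq3\ell$. Since $b^2/\ell\to2$ as $\ell\to\infty$, there is a universal $\ell_0$ such that $T\geq\sqrt\gamma/10$ for $\ell\geq\ell_0$. For $\ell<\ell_0$, both $\ell$ and $\sqrt\gamma-T$ are bounded. In either case $u(\sqrt\gamma)=\ell+O(1)$, and
\[
\log(1+T/\sqrt{v'})=\tfrac12\log(1+\gamma/v')+O(1)
\]
uniformly in $v'\geq1$. Inserting this into \eqref{eq:g} proves the claim.

For the second claim, note that $c/2\leq\Lambda/K\leq c$. Hence $\Keff$ is within a constant factor of $\min\{K,1+\Gamma/c\}$. If $\gamma\geq3\ell$, apply the first claim. Otherwise $\gamma<3\ell\leq3\log(1+\gamma)+A$. Then $\gamma$ and $\ell$ are bounded, and so are both sides of the asserted identity.

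\section{Proof of Theorems 2 and 3}

Let $J=K$. Suppose the jammer makes $Z_1,\ldots,Z_K$ independent with a common distribution $P_Z$. Using their joint distribution as the reference output distribution, we obtain
\begin{equation}\label{eq:iid}
I(X,\kappa;\mbf Y)\leq\E\,D(P_{X+Z\vert X}\Vert P_Z).
\end{equation}

\begin{proof}[Proof of Theorem 2]
The bound with $\log K$ is \eqref{eq:WP}. For the other bound, let the $S_k$ be independent. Each is a centered Gaussian of variance $c/3-\sigma_k^2$, to which an independent centered Gaussian of variance $\Gamma/3$ is added with probability $2c/\Gamma$. Then $\E S_k^2=c-\sigma_k^2$, so the total power is $\Lambda$. All $Z_k$ have the density
\[
f_Z=\Bigl(1-\frac{2c}\Gamma\Bigr)\phi_{c/3}+\frac{2c}\Gamma\,\phi_{(c+\Gamma)/3}.
\]
We have $h(Z)\geq\frac12\log(2\pi ec/3)$ and $\E(X+Z)^2\leq\Gamma+c$. Keeping only the second summand of $f_Z$, we bound the right-hand side of \eqref{eq:iid} by
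\[
-\frac12\log\frac{2\pi ec}3+\log\frac\Gamma{2c}+\frac12\log\frac{2\pi(c+\Gamma)}3+\frac32.
\]
This equals $\frac12\log(1+\Gamma/c)+\log(e\Gamma/2c)$, which proves \eqref{eq:sharp}.

For the second part, normalize $c=1$. Then $\Gamma\to\infty$ and $2K/3\leq\Lambda\leq K$. Let $\kappa$ be uniform and independent of $X$, and write $Z$ for the mixture $\bar Z$ of \eqref{eq:mix}. Every jammer input satisfies $\E Z^2\leq1$. With $Y=X+Z$ and $\mu=P_Z+P_Y/K$, we get from \eqref{eq:F} and \eqref{eq:mix}
\begin{equation}\label{eq:start}
I(X,\kappa;\mbf Y)\geq h(X)-h(Z)+D(P_Y\Vert\mu).
\end{equation}
In both cases below, $X/\sqrt\Gamma$ has a fixed bounded density, so $f_Y\leq A/\sqrt\Gamma$. All error terms are uniform in the jammer input.

\emph{The case $\Lambda/\Gamma\to0$.} Here $K/\Gamma\to0$. Let $X$ be centered Gaussian with variance $\Gamma$, so that $h(X)-h(Z)\geq\frac12\log\Gamma$. Apply \eqref{eq:lin} to
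\[
L(y)=K\min\{1,y^2/R^2\},\qquad R=(K\Gamma)^{1/4}.
\]
Then $\int L\,d\mu\leq K/R^2+1=1+o(1)$. The bound on $f_Y$ gives $\E\log L(Y)\geq\log K-AR/\sqrt\Gamma=\log K-o(1)$. Hence \eqref{eq:start} is at least $\frac12\log\Gamma+\log K-o(1)$, as required.

\emph{The case $\Lambda/\Gamma\to\infty$.} Here $\Gamma/K\to0$. Let $X$ have the density $(3x^2/\Gamma)\phi_{\Gamma/3}(x)$. Then $\E X^2=\Gamma$ and
\begin{equation}\label{eq:maxwell}
h(X)+\E\log X^2=\log\frac\Gamma3+\frac12\log\frac{2\pi\Gamma}3+\frac32.
\end{equation}
We split the power of $Z$ at $R=\Gamma^{1/4}$ into
\[
W_0=\E[Z^2\mbf 1\{\lvert Z\rvert\leq R\}],\quad W_1=\E[Z^2\mbf 1\{\lvert Z\rvert>R\}].
\]

Bound $h(Z)$ by the cross entropy with the density $(1-1/\Gamma)\phi_{1/3}+\phi_\Gamma/\Gamma$. Keep the first summand for $\lvert z\rvert\leq R$ and the second otherwise. Since $\PP[\lvert Z\rvert>R]\leq\Gamma^{-1/2}$, this gives
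\begin{equation}\label{eq:hZ}
h(Z)\leq\tfrac12\log(2\pi/3)+\tfrac32W_0+o(1).
\end{equation}

Next apply \eqref{eq:lin} to $L(y)=1/\Gamma+\frac32y^2\mbf 1\{\lvert y\rvert>R\}$. As $\E Y^2/K\to0$, we have $\int L\,d\mu\leq\frac32W_1+o(1)$. Further,
\[
\E\log L(Y)\geq\E\log(\tfrac32Y^2)-\PP[\lvert Y\rvert\leq R]\log(\tfrac32\Gamma R^2).
\]
The last term vanishes because $\PP[\lvert Y\rvert\leq R]\leq A\Gamma^{-1/4}$.

The variables $Y/\sqrt\Gamma$ have uniformly bounded densities and second moments, so $\log(Y^2/\Gamma)$ is uniformly integrable. Also, $(Y-X)/\sqrt\Gamma\to0$ in probability. Thus $\E\log Y^2=\E\log X^2+o(1)$, and
\begin{equation}\label{eq:DZ}
D(P_Y\Vert\mu)\geq\E\log X^2+\log\tfrac32+1-\tfrac32W_1-o(1).
\end{equation}
Insert \eqref{eq:maxwell}--\eqref{eq:DZ} into \eqref{eq:start} and use $W_0+W_1\leq1$. The result is $\frac12\log\Gamma+\log(e\Gamma/2)-o(1)$, which completes the proof.
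\end{proof}

\begin{proof}[Proof of Theorem 3]
The upper bound is \eqref{eq:iid}. For the lower bound, choose for each $K$ a jammer input which is optimal to within $1/K$ in the second expression of \eqref{eq:game}. The mixture in \eqref{eq:mix} has the form $Z^{(K)}=S^{(K)}+N_1$ with $\E(S^{(K)})^2\leq\lambda$.

By tightness, there is a subsequence along which $C_r$ tends to its lower limit and $S^{(K)}$ converges in distribution to some $S$ with $\E S^2\leq\lambda$. Put $Z=S+N_1$. Fix $X$ with $\E X^2\leq\Gamma$ and fix $p\in(0,1]$. Since $F$ is nonincreasing in its last argument, \eqref{eq:mix} gives
\[
C_r+1/K\geq F(X,Z^{(K)},p)\quad\text{for }K\geq1/p.
\]
Divergence is jointly lower semicontinuous under weak convergence, and the divergences in \eqref{eq:F} are at least $-\log2$. By Fatou's lemma, $\liminf_KC_r\geq F(X,Z,p)$. As $p\downarrow0$, the right-hand side increases to $\E\,D(P_{X+Z\vert X}\Vert P_Z)$ by monotone convergence. Taking the supremum over $X$ proves \eqref{eq:wide}.
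\end{proof}

\section{Discussion}

The constant in Theorem 1 is universal, but we have neither optimized nor evaluated it. For unequal variances, \eqref{eq:main} leaves a finite-dimensional optimization to be solved. Theorem 2 gives the constant term in two limits. It does not give it when $\Lambda/\Gamma$ stays of order one, where the jammer can afford only a bounded number of false tones per time slot on average.

The saturation of the hopping gain sets in at $\Lambda\approx\Gamma$. By \cite{WP}, this is also the point where keyless communication breaks down. For $\Lambda\geq\Gamma$, our results therefore concern only the common randomness assisted capacity. A key lets the receiver reject whole false codewords, but it does not stop individual false tones from diluting the information in the hopping sequence.

The divergence in \eqref{eq:wide} is measured against the output under zero input, as in the formula for capacity per unit cost \cite{Verdu}. With a peak constraint on $X$ in place of the power constraint, and without the noise $N_1$, the same minimax problem arises in differential privacy. There, Gaussian noise was found to be suboptimal \cite{Cactus}. We do not know the minimizer in \eqref{eq:wide} for finite $\Gamma$.

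Gaussian noise is essential to the form of $g$, but Lemmas~\ref{lem:declow} and~\ref{lem:decup} use only that the noise is independent across subbands, with bounded densities and finite variances. They may therefore serve as a starting point for other noise distributions.

\begin{thebibliography}{99}

\bibitem{WP} M.~Wiese and P.~Papadimitratos, ``Frequency hopping does not increase anti-jamming resilience of wireless channels,'' arXiv:1512.06645, 2015.

\bibitem{Levitt} B.~K. Levitt, ``FH/MFSK performance in multitone jamming,'' JPL Publication 84-90.

\bibitem{ZL} L.~Zhang and T.~Li, ``Anti-jamming message-driven frequency hopping, Part II: Capacity analysis under disguised jamming,'' \emph{IEEE Trans. Wireless Commun.}, vol.~12, 2013.

\bibitem{HST} M.~V. Hegde, W.~E. Stark, and D.~Teneketzis, ``On the capacity of channels with unknown interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.

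\bibitem{SV} S.~Shamai and S.~Verd\'u, ``Worst-case power-constrained noise for binary-input channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.

\bibitem{RF} ``MIMO capacity with reduced RF chains,'' arXiv:1901.03893, 2019.

\bibitem{ZLG} L.~Zhang, H.~Li, and D.~Guo, ``Capacity of Gaussian channels with duty cycle and power constraints,'' arXiv:1209.4687, 2012.

\bibitem{LM} A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{CDL} X.-H. Chen, A.~P. Dempster, and J.~S. Liu, ``Weighted finite population sampling to maximize entropy,'' \emph{Biometrika}, vol.~81, 1994.

\bibitem{Cs} I.~Csisz\'ar, ``Arbitrarily varying channels with general alphabets and states,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.

\bibitem{Verdu} S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.

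\bibitem{Cactus} W.~Alghamdi, S.~Asoodeh, F.~P. Calmon, O.~Kosut, L.~Sankar, and F.~Wei, ``Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime,'' arXiv:2207.00420, 2022.

\end{thebibliography}

\end{document}
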